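\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\hat{\mathcal{H}}}

\begin{document}
\allowdisplaybreaks
\sloppy
\title{A Short Proof of the Optimal Exponents in Cascaded Hypothesis Testing under Expected Rate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing against independence is considered over a cascade of a transmitter, a relay, and a receiver, whose memoryless finite-alphabet observations form a Markov chain. The relay and the receiver both take a decision, and both links are limited in expected rate. Hamad, Wigger, and Sarkiss determined the type-II error exponents of this system. We give a short, self-contained proof of their theorem. The earlier converses condition the sources on acceptance events and must then recover the Markov chains that the conditioning destroys. Our converse keeps the original source law. It attaches a single-letter test channel to each realization of a message and its source, and then needs little more than the inequalities of Markov, Chebyshev, and Jensen. The proof covers all type-I error thresholds in $(0,1)$ and all rate pairs whose second rate is positive. When the second rate is zero, the characterization holds if the relay may send two flag bits, and it can fail otherwise.
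\end{abstract}
\begin{IEEEkeywords}
Distributed hypothesis testing, two-hop network, error exponents, variable-length coding, information density.
\end{IEEEkeywords}

\section{Introduction}

Sensors with a short communication range reach a distant decision center through relays, and a relay may have a decision of its own to take. The simplest model of this kind has a transmitter, a relay, and a receiver. The last two each guess a binary hypothesis. Each keeps its type-I error probability below a threshold and tries to make its type-II error probability decay exponentially at the largest possible rate.

Under maximum rate constraints, the single-link problem was studied in \cite{AC,Han}, and testing against independence over two hops was solved in \cite{SWW,CZT}. Salehkalaibar and Wigger \cite{SW} showed that constraining only the \emph{expected} message length multiplies the usable rate of a single link by $(1-\epsilon)^{-1}$, where $\epsilon$ is the type-I threshold. Hamad, Wigger, and Sarkiss treated two hops, first with equal thresholds \cite{HWSa} and then with unequal ones \cite{HWS}, where the two exponents compete for the rate of the first link. The main theorem of \cite{HWS} is our subject.

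The converse in \cite{HWS} combines three changes of measure, in the manner of \cite{GE,TW}, with the blowing-up lemma. The simplest converse known to us is the later one in \cite[Section~VIII]{HWSK}, see also \cite{HWSs,HWSt}, which dispenses with blowing-up. It still conditions the sources on typical sequences for which prescribed decision centers accept. The conditioned sources are not memoryless and violate the Markov chains of the problem. One must therefore show that their entropies are asymptotically additive and that the chains hold asymptotically, and then extract a limiting joint distribution of sources and auxiliary variables.

In this paper we prove the converse without any of these steps. Given a message, we predict each source symbol from the preceding ones. Along one realization, the $n$ predictive distributions average to nearly the source distribution. They therefore define a test channel whose output is a time index or an erasure, and for which the Markov chain holds exactly. The rate of this channel is a random variable. Asymptotically, its mean is at most the link rate, and its value bounds the log-likelihood ratio that the link can supply (Lemma~\ref{lem:main}). The theorem follows by averaging two such random rates over three events. We use no strong converse or image-size theorem.

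Several ingredients are borrowed. The coding scheme and the division into three events are those of \cite{HWS}. Comparing likelihood ratios in probability is the information-spectrum method \cite{HanBook}. The first step in the proof of Lemma~\ref{lem:main} is taken from Oohama \cite[Lemmas~2--4]{Oohama}, who continues with exponential moments and recursively tilted measures. Martingale decompositions along sequential posteriors also appear in Cao's recent second-order analysis of image characterization \cite{Cao}. Our contribution is the elementary Lemma~\ref{lem:main} and the derivation of the expected-rate region from it.

\textit{Notation:} Logarithms are to base $2$, and $\len(\m)$ is the length of a possibly empty bit-string $\m$. The information density of two discrete random variables is
\[
\imath(A;B)=\log\frac{P_{AB}(A,B)}{P_A(A)P_B(B)}.
\]
For sequences of random variables, $A_n\lesssim B_n$ means that $P[A_n>B_n+\delta]\to0$ for every $\delta>0$. Such relations can be chained and added. By Markov's inequality,
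\begin{equation}\label{eq:markov}
\E\big[2^{n(A_n-B_n)}\big]\le1\ \text{ for all $n$}\quad\Longrightarrow\quad A_n\lesssim B_n .
\end{equation}
We usually omit the index $n$.

\section{System Model}

The transmitter, the relay, and the receiver observe $X^n$, $Y^n$, and $Z^n$, respectively. The triples $(X_t,Y_t,Z_t)$ are i.i.d.\ with probability mass function (pmf)
\begin{align*}
&P_{XY}P_{Z|Y} &&\text{under }\mathcal H=0,\\
&P_XP_YP_Z &&\text{under }\mathcal H=1,
\end{align*}
where $P_X,P_Y,P_Z$ are the marginals of the first pmf. The alphabets are finite, and letters of marginal probability zero are deleted. We write $P$ and $Q$ for probabilities under $\mathcal H=0$ and $\mathcal H=1$. Expectations and information quantities refer to $P$.

The transmitter sends a bit-string $\M_1=\phi_1(X^n)$ to the relay, which sends a bit-string $\M_2=\phi_2(\M_1,Y^n)$ to the receiver. The messages must satisfy
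\begin{equation}\label{eq:rate}
\E[\len(\M_j)]\le nR_j,\qquad j\in\{1,2\}.
\end{equation}
(Our scheme meets these constraints under both hypotheses.) The relay guesses $\Hh_1=g_1(\M_1,Y^n)$ and the receiver guesses $\Hh_2=g_2(\M_2,Z^n)$. Their error probabilities are
\[
\alpha_{j,n}=P[\Hh_j=1],\qquad \beta_{j,n}=Q[\Hh_j=0].
\]

\begin{definition}
Let $\epsilon_1,\epsilon_2\in(0,1)$. A pair $(\theta_1,\theta_2)$ is \emph{achievable} if some sequence of codes $(\phi_1,\phi_2,g_1,g_2)$ obeys \eqref{eq:rate} and, for $j\in\{1,2\}$,
\[
\varlimsup_{n\to\infty}\alpha_{j,n}\le\epsilon_j,\qquad
\varliminf_{n\to\infty}\frac1n\log\frac1{\beta_{j,n}}\ge\theta_j .
\]
The \emph{exponents region} $\mathcal E^*(R_1,R_2,\epsilon_1,\epsilon_2)$ is the closure of the set of achievable pairs.
\end{definition}

\section{Main Results}

\begin{thm}[{\cite[Theorem~1]{HWS}}]\label{thm}
Let $\epsilon_1,\epsilon_2\in(0,1)$, $R_1\ge0$, and $R_2>0$. Then $\mathcal E^*(R_1,R_2,\epsilon_1,\epsilon_2)$ consists of the pairs $(\theta_1,\theta_2)$ for which
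\begin{subequations}\label{eq:region}
\begin{align}
\theta_1&\le\min_{i\in\{1,2\}}I(U_i;Y),\\
\theta_2&\le\min_{i\in\{2,3\}}\big\{I(U_i;Y)+I(V_i;Z)\big\},\\
R_1&\ge(1-\epsilon_1-\sigma)I(U_1;X)+\sigma I(U_2;X)\nonumber\\
&\qquad+(1-\epsilon_2-\sigma)I(U_3;X),\\
R_2&\ge\sigma I(V_2;Y)+(1-\epsilon_2-\sigma)I(V_3;Y)
\end{align}
\end{subequations}
hold for some $P_{U_1|X},P_{U_2|X},P_{U_3|X},P_{V_2|Y},P_{V_3|Y}$ and some
\[
\max\{0,1-\epsilon_1-\epsilon_2\}\le\sigma\le1-\max\{\epsilon_1,\epsilon_2\}.
\]
The same is true for $R_2=0$ if the relay may send two bits.
\end{thm}
\begin{IEEEproof}
Section~\ref{sec:ach} gives the direct part and Section~\ref{sec:conv} the converse.
\end{IEEEproof}

\begin{remark}
The statement in \cite{HWS} assumes $\epsilon_1+\epsilon_2\le1$, a restriction already removed in \cite{HWSK}. It also does not single out $R_2=0$, but some allowance for flag bits is necessary there. Suppose that $P_{XY}$ has full support, $I(X;Y)>0$, and $R_1>0$. Then \eqref{eq:region} admits some $\theta_2>0$. Yet \eqref{eq:rate} with $R_2=0$ forces $\M_2$ to be always empty, so that $\beta_{2,n}=1-\alpha_{2,n}$ and $\theta_2\le0$.
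\end{remark}

Both parts of the proof use the functions
\begin{align*}
\eta_1(r)&=\max_{P_{U|X}:\,I(U;X)\le r}I(U;Y),\\
\eta_2(r)&=\max_{P_{V|Y}:\,I(V;Y)\le r}I(V;Z),
\end{align*}
where $U$ and $V$ range over arbitrary finite alphabets. It is standard that the maxima are attained and that $\eta_1,\eta_2$ are nondecreasing, concave, and continuous on $[0,\infty)$; see \cite{AC} and \cite[Lemma~1]{HWSK}. By data processing, $\eta_j(0)=0$.

Put $(w_1,w_2,w_3)=(1-\epsilon_1-\sigma,\ \sigma,\ 1-\epsilon_2-\sigma)$. A pair then lies in the region \eqref{eq:region} if and only if there are nonnegative numbers $w_i$ and $r_{j,i}$, for $i\in\{1,2,3\}$ and $j\in\{1,2\}$, with
\begin{subequations}\label{eq:eta}
\begin{align}
&\theta_1\le\eta_1(r_{1,i}), && i\in\{1,2\},\label{eq:eta1}\\
&\theta_2\le\eta_1(r_{1,i})+\eta_2(r_{2,i}), && i\in\{2,3\},\label{eq:eta2}\\
&\textstyle\sum_i w_ir_{j,i}\le R_j, && j\in\{1,2\},\label{eq:eta3}\\
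&w_j+w_{j+1}=1-\epsilon_j, && j\in\{1,2\},\label{eq:eta4}\\
&w_1+w_2+w_3\le1.\label{eq:eta5}
\end{align}
\end{subequations}
We work with this form.

\section{General Achievability Scheme}\label{sec:ach}

Following \cite{HWS}, we multiplex three two-hop codes. They are built from the single-link code of \cite{AC,Han}, whose type-II error we bound for each message separately.

\begin{lemma}\label{lem:code}
Let $r\ge0$ and $\tau<\eta_1(r)$. There are maps $f\colon\mathcal X^n\to\{0,1\}^{\lfloor nr\rfloor}$ and sets $\mathcal A(\m)\subseteq\mathcal Y^n$ such that $P[Y^n\in\mathcal A(f(X^n))]\to1$ and $P_Y^n(\mathcal A(\m))\le2^{-n\tau}$ for every $\m$. The same holds with $(Y,Z,\eta_2)$ in place of $(X,Y,\eta_1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

Assume \eqref{eq:eta} and fix $\delta>0$. It suffices to achieve $(\theta_1-\delta,\theta_2-\delta)$. Multiply all $r_{j,i}$ by a factor slightly below one, so that \eqref{eq:eta3} is strict whenever $R_j>0$. By continuity, we can choose $\tau_{j,i}<\eta_j(r_{j,i})$ with
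\begin{subequations}\label{eq:tau}
\begin{align}
\theta_1-\delta&\le\tau_{1,i}, && i\in\{1,2\},\\
\theta_2-\delta&\le\tau_{1,i}+\tau_{2,i}, && i\in\{2,3\}.
\end{align}
\end{subequations}
Let $(f_{j,i},\mathcal A_{j,i})$ be the code of Lemma~\ref{lem:code} for link $j$ with parameters $(r_{j,i},\tau_{j,i})$.

Suppose that $R_1>0$ and $|\mathcal X|\ge2$; the other cases are in Appendix~\ref{app:ach}. Let $w_0=1-w_1-w_2-w_3$. The largest atom of $P_X^n$ tends to zero. Hence there is a function $S$ of $X^n$, with values in $\{i\in\{0,1,2,3\}\colon w_i>0\}$, such that $P[S=i]\to w_i$. Every message starts with a two-bit flag.

\emph{Transmitter:} It sends the flag $S$, followed by $f_{1,S}(X^n)$ if $S\ne0$.

\emph{Relay:} Say that its test passes if $S\neq0$ and $Y^n\in\mathcal A_{1,S}(f_{1,S}(X^n))$. The relay declares $0$ exactly when the test passes and $S\in\{1,2\}$. If the test passes and $S\in\{2,3\}$, it sends the flag $S$ followed by $f_{2,S}(Y^n)$. Otherwise it sends only the flag $0$.

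\emph{Receiver:} It declares $0$ exactly when its flag is some $i\in\{2,3\}$ and $Z^n\in\mathcal A_{2,i}(f_{2,i}(Y^n))$.

The rates and error probabilities are checked in Appendix~\ref{app:ach}.

\section{Converse Proof to Theorem~\ref{thm}}\label{sec:conv}

The converse rests on one statement about a single link. It involves neither a decision rule nor an error probability.

\begin{lemma}\label{lem:main}
For each $n$, let $(X^n,Y^n)$ be i.i.d.\ $P_{XY}$, and let $M$ be a finite-valued random variable with $M\to X^n\to Y^n$. There is a function $\rho$ of $(M,X^n)$, with values in $[0,\log|\mathcal X|]$, such that
\begin{align}
\E[\rho]&\le\tfrac1nI(M;X^n)+o(1),\label{eq:L1}\\
\tfrac1n\imath(M;Y^n)&\lesssim\eta_1(\rho).\label{eq:L2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Let $R_1,R_2\ge0$ and $(\theta_1,\theta_2)\in\mathcal E^*(R_1,R_2,\epsilon_1,\epsilon_2)$. Fix $0<\delta<1-\max\{\epsilon_1,\epsilon_2\}$ and a sequence of codes achieving $(\theta_1-\delta,\theta_2-\delta)$. We may allow $\E[\len(\M_j)]\le nR_j+o(n)$, which covers the flag bits at $R_2=0$.

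\emph{Rates.} Under $P$, both $\M_1\to X^n\to Y^n$ and $\M_2\to Y^n\to Z^n$ are Markov chains. Apply Lemma~\ref{lem:main} to each, with $\eta_2$ in place of $\eta_1$ for the second, to obtain $\rho_1$ and $\rho_2$. Let $L_j=\len(\M_j)$. Since the geometric law maximizes entropy for a given mean,
\[
H(\M_j)\le\E[L_j]+H(L_j)\le\E[L_j]+\log\big(e(1+\E[L_j])\big).
\]
Thus \eqref{eq:L1} gives
\begin{equation}\label{eq:mean}
\E[\rho_j]\le R_j+o(1),\qquad j\in\{1,2\}.
\end{equation}

\emph{Likelihood ratios.} Let $\ell_1$, $\ell_2$, and $\ell'$ be the normalized log-likelihood ratios $\frac1n\log\frac PQ$ of $(\M_1,Y^n)$, of $(\M_2,Z^n)$, and of $\M_2$, respectively. Under $Q$, each message is independent of the observation at its destination. Moreover, each of $\M_1$, $Y^n$, $Z^n$ has the same law under $P$ and $Q$. Therefore
\[
\ell_1=\tfrac1n\imath(\M_1;Y^n),\qquad \ell_2=\ell'+\tfrac1n\imath(\M_2;Z^n).
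\]
Because $\M_2$ is a function of $(\M_1,Y^n)$,
\[
\E\big[2^{n(\ell'-\ell_1)}\big]\le\sum_{\m:\,Q_{\M_2}(\m)>0}Q_{\M_2}(\m)\frac{P_{\M_2}(\m)}{Q_{\M_2}(\m)}=1 .
\]
So $\ell'\lesssim\ell_1$ by \eqref{eq:markov}, and \eqref{eq:L2} yields
\begin{equation}\label{eq:upper}
\ell_1\lesssim\eta_1(\rho_1),\qquad \ell_2\lesssim\eta_1(\rho_1)+\eta_2(\rho_2).
\end{equation}
On the other hand, splitting according to the value of $\Hh_j$ gives
\begin{equation}\label{eq:NP}
P[\ell_j<\theta_j-2\delta]\le\alpha_{j,n}+2^{n(\theta_j-2\delta)}\beta_{j,n},
\end{equation}
and the last term tends to zero.

\emph{Averaging.} By \eqref{eq:mean}--\eqref{eq:NP}, we can fix $n$ so large that $\E[\rho_j]\le R_j+\delta$ and the events
\begin{align*}
\mathcal B_1&=\{\eta_1(\rho_1)\ge\theta_1-3\delta\},\\
\mathcal B_2&=\{\eta_1(\rho_1)+\eta_2(\rho_2)\ge\theta_2-3\delta\}
\end{align*}
satisfy $P(\mathcal B_j)\ge1-\epsilon_j-\delta$. Using an independent uniform random variable, shrink each $\mathcal B_j$ until its probability equals $1-\epsilon_j-\delta$. Define the disjoint events
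\[
\mathcal D_1=\mathcal B_1\setminus\mathcal B_2,\quad
\mathcal D_2=\mathcal B_1\cap\mathcal B_2,\quad
\mathcal D_3=\mathcal B_2\setminus\mathcal B_1,
\]
and set
\[
w_i=P(\mathcal D_i),\qquad r_{j,i}=\E[\rho_j\mid\mathcal D_i].
\]
If $w_i=0$, set instead $r_{j,i}=\bar r$, where $\bar r=\log(|\mathcal X||\mathcal Y|)$ is an upper bound on both $\rho_1$ and $\rho_2$.

These numbers satisfy \eqref{eq:eta} with $(\theta_j-3\delta,R_j+\delta,\epsilon_j+\delta)$ in place of $(\theta_j,R_j,\epsilon_j)$. Indeed, \eqref{eq:eta4} and \eqref{eq:eta5} hold by construction, and \eqref{eq:eta3} holds because $\sum_iw_ir_{j,i}\le\E[\rho_j]$. If $w_i>0$, then \eqref{eq:eta1} and \eqref{eq:eta2} follow from Jensen's inequality on $\mathcal D_i$. If $w_i=0$, they follow from the monotonicity of $\eta_1,\eta_2$, since $\mathcal B_1$ and $\mathcal B_2$ are nonempty.

Finally, let $\delta\downarrow0$ along a sequence on which the nine numbers $w_i\in[0,1]$ and $r_{j,i}\in[0,\bar r]$ converge. By continuity, their limits satisfy \eqref{eq:eta}. This proves the converse.\hfill$\blacksquare$

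\appendices

\section{Analysis of the Coding Scheme in Section~\ref{sec:ach}}\label{app:ach}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
If $\tau\le0$, take $\mathcal A(\m)=\mathcal Y^n$. Otherwise $r>0$, and by continuity there is a $P_{U|X}$ with $I(U;X)<r$ and $I(U;Y)>\tau$. The covering lemma \cite[Lemma~3.3]{EK} gives the following for every sufficiently small $\mu>0$. There are $2^{\lfloor nr\rfloor}$ words $u^n(\m)$ and a map $f$ such that, with probability tending to one, the joint type of $(u^n(f(X^n)),X^n)$ lies entrywise between $(1-\mu)P_{UX}$ and $(1+\mu)P_{UX}$. Let
\[
\mathcal A(\m)=\Big\{y^n\colon\frac1n\sum_{t=1}^n\log\frac{P_{Y|U}(y_t|u_t(\m))}{P_Y(y_t)}\ge\tau\Big\}.
\]
Markov's inequality gives $P_Y^n(\mathcal A(\m))\le2^{-n\tau}$. Now condition on a value of $X^n$ with the above property, and put $\m=f(X^n)$ and $y^n=Y^n$. The summands are independent and uniformly bounded, and their average has mean $I(U;Y)+O(\mu)$. For small $\mu$, this exceeds $\tau$ by a fixed margin, and Chebyshev's inequality completes the proof.
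\end{IEEEproof}

Consider the scheme. The law of $S$ is the same under both hypotheses, so under either one the expected length of $\M_j$ is at most $n\sum_iw_ir_{j,i}+o(n)$. If $R_j>0$, this is below $nR_j$ for large $n$; for the finitely many other $n$, send empty strings. If $R_2=0$, then $r_{2,i}=0$ whenever $w_i>0$, and $\M_2$ is just the flag.

Under $P$, each of the finitely many single-link tests passes with probability tending to one. Hence $\alpha_{j,n}\to1-w_j-w_{j+1}=\epsilon_j$. Under $Q$, the three source sequences are independent. Drop the condition $S=i$, and average first over $Z^n$ and then over $Y^n$. The per-message bounds of Lemma~\ref{lem:code} give
\[
\beta_{1,n}\le\sum_{i=1}^22^{-n\tau_{1,i}},\qquad
\beta_{2,n}\le\sum_{i=2}^32^{-n(\tau_{1,i}+\tau_{2,i})}.
\]
By \eqref{eq:tau}, the pair $(\theta_1-\delta,\theta_2-\delta)$ is achieved.

It remains to treat $R_1=0$ or $|\mathcal X|=1$. Then $\eta_1(r_{1,i})=0$ whenever $w_i>0$. Consequently $\theta_1\le0$, and $\theta_2-\delta\le\tau_{2,i}$ for each $i\in\{2,3\}$ with $w_i>0$. The transmitter sends nothing and the relay always declares $0$. If $|\mathcal Y|\ge2$, the relay computes $S$ from $Y^n$ and forms $\M_2$ as though its test had passed. As above, the second rate constraint holds, $\alpha_{2,n}\to\epsilon_2$, and $\beta_{2,n}\le2\cdot2^{-n(\theta_2-\delta)}$. If $|\mathcal Y|=1$, then $\theta_2\le0$ as well, and the receiver always declares $0$.

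\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

Write $W=P_{Y|X}$ and define the random pmfs
\[
\pi_t(x)=P[X_t=x\mid M,X^{t-1}],\quad
q_t(y)=\sum_x\pi_t(x)W(y|x).
\]
Both are functions of $(M,X^{t-1})$; on histories of probability zero take $\pi_t=P_X$. The pmf of $(M,X^n,Y^n)$ factors as
\begin{equation}\label{eq:factor}
P_M(m)\prod_{t=1}^n\pi_t(x_t)W(y_t|x_t).
\end{equation}
Thus, given $\mathcal F_{t-1}=(M,X^{t-1},Y^{t-1})$, the symbol $X_t$ has pmf $\pi_t$ and $Y_t$ has pmf $q_t$.

\emph{Step 1: Prediction.} By \eqref{eq:factor}, with the convention $0/0=0$,
\begin{multline*}
\E\left[\frac{P_{Y^n|M}(Y^n|M)}{\prod_tq_t(Y_t)}\right]\\
=\sum_{m,y^n}P_{MY^n}(m,y^n)\sum_{x^n}\prod_{t=1}^n\frac{\pi_t(x_t)W(y_t|x_t)}{q_t(y_t)}\le1 .
\end{multline*}
To see the inequality, sum over $x_n,x_{n-1},\dots,x_1$ in this order; each factor sums to at most one. By \eqref{eq:markov},
\begin{equation}\label{eq:s1}
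\frac1n\imath(M;Y^n)\lesssim\frac1n\sum_{t=1}^n\log\frac{q_t(Y_t)}{P_Y(Y_t)}.
\end{equation}

\emph{Step 2: Two laws of large numbers.} Let $\xi_t$ be a function of $\mathcal F_t$ with $\E[\xi_t^2]$ bounded uniformly in $t$ and $n$. The differences $\xi_t-\E[\xi_t|\mathcal F_{t-1}]$ are centered and uncorrelated, so by Chebyshev's inequality their average tends to zero in probability.

First take $\xi_t=\log(q_t(Y_t)/P_Y(Y_t))$. Its conditional mean is $D(q_t\|P_Y)$. Its second moment is bounded because $q\mapsto\sum_yq(y)\log^2(q(y)/P_Y(y))$ is continuous on the simplex. So \eqref{eq:s1} becomes
\begin{equation}\label{eq:s2}
\frac1n\imath(M;Y^n)\lesssim\frac1n\sum_{t=1}^nD(q_t\|P_Y).
\end{equation}
Next take $\xi_t=\mathbf 1\{X_t=x\}$. Since the type of $X^n$ tends to $P_X$ in probability, so does $\bar\pi=\frac1n\sum_t\pi_t$. Therefore
\[
\lambda=\min_{x:\,\bar\pi(x)>0}\frac{P_X(x)}{\bar\pi(x)}\in(0,1]
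\]
tends to one in probability, and hence in mean.

\emph{Step 3: The test channel.} For each realization of $(M,X^n)$, define a channel $K$ from $\mathcal X$ to $\{0,1,\dots,n\}$ by
\[
K(t|x)=\frac{\lambda\pi_t(x)}{nP_X(x)}\ \ (t\ge1),\qquad
K(0|x)=1-\frac{\lambda\bar\pi(x)}{P_X(x)}.
\]
The choice of $\lambda$ makes $K(0|x)$ nonnegative. Let $I_K$ denote mutual information under the single-letter pmf $K(u|x)P_{XY}(x,y)$, and set
\[
\rho=I_K(U;X)\in[0,\log|\mathcal X|].
\]
Under this pmf, each value $U=t\ge1$ has probability $\lambda/n$, and given this value $X\sim\pi_t$ and $Y\sim q_t$. The erasure $U=0$ has probability $1-\lambda$. Let $c=\max_x\log(1/P_X(x))$. Every pmf $\pi$ has $D(\pi\|P_X)\le c$, and so $D(q_t\|P_Y)\le c$ by data processing. It follows that
\begin{align}
\rho&\le\frac1n\sum_{t=1}^nD(\pi_t\|P_X)+c(1-\lambda),\label{eq:s3}\\
\eta_1(\rho)\ge I_K(U;Y)&\ge\frac1n\sum_{t=1}^nD(q_t\|P_Y)-c(1-\lambda).\label{eq:s4}
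\end{align}
Now \eqref{eq:s2} and \eqref{eq:s4} give \eqref{eq:L2}. Since $X^n$ is i.i.d., the chain rule gives
\[
\sum_{t=1}^n\E[D(\pi_t\|P_X)]=\sum_{t=1}^nI(X_t;M,X^{t-1})=I(M;X^n).
\]
Taking expectations in \eqref{eq:s3} therefore yields \eqref{eq:L1}.\hfill$\blacksquare$

\end{document}
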